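\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rs}{r^{\mathrm{sc}}}
\newcommand{\rmat}{r^{\mathrm{mat}}}
\newcommand{\Ls}{L_n^{\mathrm{sc}}}
\newcommand{\Lm}{L_n^{\mathrm{mat}}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\tth}{\widetilde{\theta}_n}
\newcommand{\ve}{\varepsilon}

\title[The price of unknown intra-cluster correlations]{Optimal weights for multivariate clustered data: the price of unknown intra-cluster correlations}
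\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how closely any estimator can approach the mean squared error of the optimally weighted mean when every cluster has its own unknown correlation matrix. The observations have the law $N_d(\theta,I)$, the clusters have size at most $M$, and their number tends to infinity. If the clusters are only assumed to be conditionally i.i.d., the minimax ratio of the risks is exactly $(M+1)^2/(4M)$. If they are jointly Gaussian, it is of order $M^{1/8}$ in every fixed dimension. Against optimal matrix weights, the Gaussian order is $M^{1/8}$ for $d=1$, $M^{3/8}$ for $d=2$ and $M^{1/2}$ for $d\ge3$. One explicit one-step M-estimator attains all the Gaussian orders and has the largest breakdown point allowed by translation equivariance.
\end{abstract}

\keywords{Clustered data, Optimal weights, Minimax lower bound, M-estimation, Breakdown point}
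\subjclass[2020]{62C20, 62F35, 62H12}
\maketitle

\section{Introduction}

The M-estimators of \citet{Hu64} were designed for independent observations, and weighting is the usual way to adapt them to clusters. It was studied for the spatial median by \citet{NLO07}, and for general multivariate M-estimators by \citet{EBG14}. If the scores have one correlation $r$ in all clusters, the best weight for an observation in a cluster of size $m$ is proportional to $1/(1+(m-1)r)$ \citep[see][]{NLOP10}, and $r$ can be estimated by pooling. The framework of \citet{EBG14} is wider: the observations share one distribution, but every cluster has its own correlation. The optimal weights then depend on as many unknown parameters as there are clusters. In simulations with a common correlation, these authors find that optimal weights bring large gains in efficiency and lower the breakdown point. We ask how much of the gain is available, in the wider framework, to an estimator of any form that has only the data.

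The closest earlier work concerns the common mean of independent normal observations with unknown variances, a problem that goes back to \citet{NS48}. With one observation for each variance, \citet{CDKL14} showed that the known-variance rate is out of reach on the line. When a given fraction of the variances is bounded, the minimax rate is known up to logarithmic factors \citep{LY20,CV24}, and an empirical Bayes estimator attains it adaptively \citep{HSS26}. For spherical covariances, \citet{CV24} come within logarithmic factors of the known-variance rate, the best observation excepted, already in the plane. \citet{DKLP25} allow arbitrary covariance matrices and find the minimax rate, again up to logarithmic factors, when a given fraction of them is bounded in all directions. These results do not answer our question, for two reasons. First, since the marginal law is common, the spread inside a cluster carries partial information on the variance of its mean. Second, a cluster may be precise in some directions only, and the benchmarks above give no credit for this.

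We work with $N_d(\theta,I)$ marginals, quadratic loss and clusters of size at most $M$, and we let the number of clusters tend to infinity. We first allow any conditionally i.i.d.\ dependence inside the clusters. Then no estimator improves, in the minimax sense, on the weights $1/m_i$ mentioned by \citet{EBG14}, and the loss relative to the optimal weights is exactly $(M+1)^2/(4M)$. Next, for jointly Gaussian clusters with arbitrary correlation matrices, we show that the smallest possible loss is of order $M^{1/8}$. Weighted means with fixed weights lose a factor of order $M$ in this model, and those with weights estimated from the within-cluster differences lose at least a factor of order $M^{1/2}$. Relative to optimal matrix weights, the exponent of the smallest loss is $1/8$, $3/8$ or $1/2$ according as $d=1$, $d=2$ or $d\ge3$. The upper and lower bounds match up to constants depending only on $d$. Finally, we show that all these bounds are attained with the breakdown point of the median.

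\section{The framework}

We observe $n$ independent clusters $X_i=(X_{i1},\dots,X_{im_i})$ with $1\le m_i\le M$, and we put $N_n=\sum_i m_i$. Each $X_{ij}$ has the law $N_d(\theta,I)$, where $\theta\in\R^d$ is unknown. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\preceq$ for the order of symmetric matrices, and $\varphi_U$ for the density of $N_d(0,U)$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\begin{defi}
In the model $\cE$, the observations of each cluster are i.i.d.\ conditionally on a latent variable. Their joint law is otherwise arbitrary and may vary with the cluster. In the Gaussian submodel $\cG$,
\[
X_{ij}=\theta+Z_i+\ve_{ij},\qquad Z_i\sim N_d(0,R_i),\quad \ve_{ij}\sim N_d(0,I-R_i),
\]
where all these variables are independent and the matrices $0\preceq R_i\preceq I$ are arbitrary and unknown.
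\end{defi}

In both models, let $R_i$ be the covariance matrix of the conditional mean of $X_{i1}$. Then $0\preceq R_i\preceq I$, and the cluster mean $\bar X_i$ has covariance matrix
\begin{equation}\label{eV}
V_i=R_i+\frac{I-R_i}{m_i},\qquad \frac{1}{m_i}I\preceq V_i\preceq I .
\end{equation}
A weighted mean is a statistic $\sum_iW_i\bar X_i$ with $\sum_iW_i=I$. If the $R_i$ are known, the best scalar weights are proportional to $1/\tr V_i$, and the best matrix weights are $(\sum_lV_l^{-1})^{-1}V_i^{-1}$. The corresponding mean squared errors, which we call the oracle risks, are
\[
\rs=\Big(\sum_{i=1}^n\frac1{\tr V_i}\Big)^{-1},\qquad
\rmat=\tr\Big[\Big(\sum_{i=1}^nV_i^{-1}\Big)^{-1}\Big].
\]
They satisfy
\begin{equation}\label{eor}
\frac d{nM}\le\rmat\le\rs\le\frac dn .
\end{equation}

\begin{rmk}
In $\cG$, the risk $\rs$ is also the right benchmark for the weighted M-estimators of \citet{EBG14} with a smooth score $\psi(x-a)$. Let $Y\sim N_d(0,I)$ and $A=\E\dot\psi(Y)$. By Stein's identity, $A^{-1}\psi(Y)-Y$ is uncorrelated with $Y$, hence with every variable that is jointly Gaussian with $Y$. So the sandwich covariance of the M-estimator dominates the covariance of the mean with the same weights. The latter can only decrease when the weights are averaged inside each cluster.
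\end{rmk}

\begin{defi}
For $\cP\in\{\cE,\cG\}$, the price of the unknown correlations is
\[
\Ls(\cP,M)=\max_{m_1,\dots,m_n\le M}\ \inf_{T_n}\ \sup_{P\in\cP}\ \frac{\E_P|T_n-\theta|^2}{\rs(P)},
\]
where the infimum runs over all estimators. The price $\Lm(\cP,M)$ is defined in the same way with $\rmat$.
\end{defi}

Clearly $\Ls\le\Lm$. We compare mean squared errors, whereas \citet{EBG14} compare determinants of asymptotic covariance matrices. For $d\ge2$, our results concern the former criterion only.

\section{Asymptotic lower bounds}

Our lower bounds draw the dependence of each cluster at random, which makes the clusters i.i.d. This is a classical device for incidental parameters \citep{BK86}. We use it in the following form. The proofs of all lemmas are in the Appendix.

\begin{lem}\label{lvt}
Let $\tau$ be a random label whose law does not depend on $\theta$. For $\theta$ near $0$, let $P_{\theta,\tau}$ be a law with mean $\theta$ that $\cP$ allows for a cluster of size $M$. Suppose that the mixture $\E P_{\theta,\tau}$ has a positive density, continuously differentiable in $\theta$, with a continuous Fisher information matrix $J(\theta)$. Suppose also that, for i.i.d.\ labels $\tau_i$, the oracle risk $\rs$ of $\bigotimes_iP_{\theta,\tau_i}$ is at most $r_n(\tau_1,\dots,\tau_n)$, where $\limsup_n n\E r_n\le\varrho$. Then
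\[
\liminf_{n\to\infty}\Ls(\cP,M)\ge\frac1\varrho\sum_{l=1}^d\frac1{J_{ll}(0)} .
\]
The same holds with $\rmat$ and $\Lm$.
\end{lem}

Independent observations give $J=MI$ and $\varrho=d/M$. Hence all the prices have lower limit at least $1$.

\subsection{Arbitrary dependence}

\begin{theo}\label{tE}
For all $d\ge1$ and $M\ge1$,
\[
\lim_{n\to\infty}\Ls(\cE,M)=\lim_{n\to\infty}\Lm(\cE,M)=\frac{(M+1)^2}{4M}.
\]
The limit is attained by $n^{-1}\sum_i\bar X_i$, that is, by giving $X_{ij}$ a weight proportional to $1/m_i$.
\end{theo}

\begin{proof}
The upper bound is the matrix Kantorovich inequality \citep{MO90}. By \eqref{eV}, $V_i+V_i^{-1}/M\preceq(1+1/M)I$. With $H=n^{-1}\sum_iV_i^{-1}$, it follows that
\[
\frac1n\sum_iV_i\preceq\frac{(M+1)I-H}{M}\preceq\frac{(M+1)^2}{4M}H^{-1}.
\]
Taking traces and dividing by $n$ bounds the risk of $n^{-1}\sum_i\bar X_i$ by $\rmat(M+1)^2/(4M)$.

For the lower bound we may assume $M\ge2$. The idea is that a strongly dependent cluster may, on rare occasions, look like an independent one and then move against $\theta$. Fix $0<\ve<1/2$, and put $t=(M-1)/(M+1)$ and $\chi(x)=x(1+\ve|x|^2)^{-1/2}$. Since $\chi$ is odd and bounded,
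\[
f_{\theta,s}(x)=\varphi_I(x-\theta)\big(1+s\,\theta^T\chi(x-\theta)\big)
\]
is a positive density for $|s|\le1/\ve$ and $\theta$ close to $0$. We use two labels, each with probability $1/2$.
\begin{enumerate}[(a)]
\item The observations are i.i.d.\ $N_d(\theta,I)$.
\item With probability $\ve$, they are i.i.d.\ with density $f_{\theta,-t/\ve}$. Otherwise they are all equal to one draw from $f_{\theta,t/(1-\ve)}$.
\end{enumerate}
In (b) the two perturbations cancel, so the marginal law is exactly $N_d(\theta,I)$. Thus $\cE$ allows both laws. We have $V_i=I/M$ in (a) and $V_i\preceq I$ in (b). If the labels occur $n_a$ and $n_b$ times, then $\rs\le d/(Mn_a+n_b)$. By bounded convergence we may take $\varrho=2d/(M+1)$.

The mixture has a smooth density with respect to the sum of the Lebesgue measures on $(\R^d)^M$ and on its diagonal. For small $\theta$, its score is bounded by a multiple of $1+\sum_j|x_j|$, and $J$ is continuous by dominated convergence. At $\theta=0$, the part off the diagonal has mass $(1+\ve)/2$, and the scores off and on the diagonal are
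\[
\sum_{j=1}^M\Big(x_j-\frac{t\chi(x_j)}{1+\ve}\Big)\qquad\text{and}\qquad x_1+\frac{t\chi(x_1)}{1-\ve}.
\]
Therefore, with $Y\sim N_d(0,I)$,
\[
J_{ll}(0)=\frac{1+\ve}2M\,\E\Big(Y_l-\frac{t\chi_l(Y)}{1+\ve}\Big)^2+\frac{1-\ve}2\,\E\Big(Y_l+\frac{t\chi_l(Y)}{1-\ve}\Big)^2 .
\]
As $\ve\to0$, this tends to $\frac12\{M(1-t)^2+(1+t)^2\}=2M/(M+1)$. Lemma~\ref{lvt} gives the result.
\end{proof}

For $M=64$, the largest size in the simulations of \citet{EBG14}, the limit is about $16.5$.

\subsection{Gaussian clusters}

We set
\[
\gamma_1=\frac18,\qquad\gamma_2=\frac38,\qquad\gamma_d=\frac12\quad\text{for }d\ge3 .
\]

\begin{theo}\label{tlow}
For all $d\ge1$ and $M\ge1$,
\[
\liminf_{n\to\infty}\Ls(\cG,M)\ge cM^{1/8},\qquad
\liminf_{n\to\infty}\Lm(\cG,M)\ge cM^{\gamma_d}.
\]
\end{theo}

\begin{proof}
Since both lower limits are at least $1$, we may assume that $M$ exceeds a constant depending on $d$. Put $k=M-1\ge16$, and let $T=4^K$ be the largest power of $4$ not exceeding $\sqrt k$. Thus $T\ge c\sqrt M$.

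An orthogonal transformation maps a cluster of size $M$ with matrix $R$ to the independent vectors
\[
\sqrt M\,\bar X\sim N_d(\sqrt M\theta,U),\qquad e_1,\dots,e_k\sim N_d(0,I-R),
\]
where $U=I+kR$. We use $U$ as the label and keep it in the range $I\preceq U\preceq TI$. Let $q_U$ be the density of the contrasts $e=(e_1,\dots,e_k)$, and let $q=q_I$.

We need two families of labels. The \emph{flat} labels are
\[
U_u=TI-(T-1)uu^T,\qquad|u|=1 .
\]
The mean of such a cluster is precise in the direction $u$ only. The \emph{elongated} labels are
\[
U^{(j)}=\diag(T,4^j,\dots,4^j),\qquad j=0,\dots,K .
\]
They say little about $\theta_1$, and their role is to hide the flat clusters at each distance from $\theta$. The first lemma shows that the contrasts separate the labels poorly.

\begin{lem}\label{lcon}
For $M$ large enough, there is a function $\zeta(e)\ge1$ with $\int\zeta^3q\le C$ such that $q/\zeta\le q_U\le\zeta q$ whenever $I\preceq U\preceq TI$, and
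\[
|u\,q_{U_u}-u'q_{U_{u'}}|\le\zeta q\,|u-u'|\qquad\text{for all unit vectors }u,u'.
\]
\end{lem}

Let $u$ be uniform on the unit sphere. Let $\pi_0,\dots,\pi_K$ be the probabilities proportional to $2^{-j/2}+2^{-(K-j)/2}$. These numbers have sum less than $7$, so
\begin{equation}\label{epi}
7\pi_j\ge2^{-j/2}+2^{-(K-j)/2}.
\end{equation}
The two families give the following densities for $y=\sqrt M(\bar X-\theta)$ and $e$:
\[
b(y,e)=\E\big[\varphi_{U_u}(y)q_{U_u}(e)\big],\qquad
a(y,e)=\sum_{j=0}^K\pi_j\varphi_{U^{(j)}}(y)q_{U^{(j)}}(e).
\]
Each $\varphi_{U_u}$ is steep across a hyperplane. The second lemma shows that the slopes largely cancel in the average, even though $e$ is observed.

\begin{lem}\label{lgrad}
For all $y$ and $e$,
\[
|\nabla_yb(y,e)|\le C\zeta(e)q(e)\sqrt T\,\varphi_{TI}(y)\Big(\frac1{(1+|y|)^2}+\frac1T\Big).
\]
\end{lem}

We now prove that
\begin{equation}\label{emask}
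\iint\frac{|\nabla_yb|^2}{a}\,dy\,de\le CT^{1-4\gamma_d}.
\end{equation}
Let $A_0=\{|y|\le1\}$ and $A_j=\{2^{j-1}<|y|\le2^j\}$ for $1\le j\le K$. For $y\in A_j$, we keep only the $j$th term of $a$ and obtain
\[
a\ge c\,\pi_jT^{-1/2}2^{-j(d-1)}q/\zeta,\qquad|\nabla_yb|\le C\zeta q\,T^{(1-d)/2}4^{-j}.
\]
The volume of $A_j$ is at most $C2^{jd}$. Its contribution to the integral is therefore at most
\[
CT^{3/2-d}\,2^{j(2d-5)}/\pi_j .
\]
If $d\le2$, then \eqref{epi} gives $2^{j(2d-5)}/\pi_j\le7\cdot2^{-j/2}$, and the contributions add up to at most $CT^{3/2-d}$. If $d\ge3$, it gives $2^{j(2d-5)}/\pi_j\le7\,T^{d-5/2}2^{-(K-j)/2}$, and they add up to at most $C/T$. On the remaining set $\{|y|>\sqrt T\}$, we have
\[
a\ge\varphi_{TI}\,q/(7\zeta),\qquad|\nabla_yb|\le C\zeta q\,T^{-1/2}\varphi_{TI},
\]
so this set contributes at most $C/T$. Since $1-4\gamma_d$ equals $1/2$, $-1/2$ and $-1$ in the three cases, \eqref{emask} follows.

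Draw a flat label with probability $p=\frac12T^{2\gamma_d-1}\le\frac12$, and an elongated label otherwise. The mixture is the location family generated by $f=pb+(1-p)a$. Its Fisher information is finite and does not depend on $\theta$. We have $\partial_1a=-y_1a/T$, and $y_1$ has variance $T$ under $a$. Hence, by \eqref{emask},
\[
\frac{J_{11}}M=\iint\frac{(\partial_1f)^2}{f}
\le2\iint\frac{(\partial_1a)^2}{a}+4p^2\iint\frac{(\partial_1b)^2}{a}\le\frac CT .
\]
On the other hand, $V=U/M$ and $U_u^{-1}\succeq uu^T$, so $\E V^{-1}\succeq(Mp/d)I$. By the law of large numbers and \eqref{eor}, the limit of $n\E\rmat$ is at most $d^2/(Mp)$. Lemma~\ref{lvt} gives
\[
\liminf_{n\to\infty}\Lm(\cG,M)\ge c\,pT\ge cM^{\gamma_d}.
\]

For scalar weights, we apply the construction for $d=1$ to the first coordinate, taking $R=\diag(r,0,\dots,0)$. The other coordinates are independent of the first one and of the label, so again $J_{11}\le CM/T$. With probability $p=\frac12T^{-3/4}$ we have $R=0$ and $\tr V=d/M$. Thus the limit of $n\E\rs$ is at most $d/(Mp)$, and Lemma~\ref{lvt} gives the bound $c\,pT\ge cM^{1/8}$.
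\end{proof}

\begin{rmk}
For $d=1$ the labels reduce to the variances $1$ and $T$. Mixtures of two variances are the hard instances of \citet{LY20}, and the balance between $p$ and $T^{-3/4}$ underlies their rate; see also \citet[Lemma~1.1]{HSS26}. In that case our contribution is the treatment of the contrasts. The exponents $3/8$ and $1/2$ come from the interaction of the two families.
\end{rmk}

\section{Relative efficiency}

\subsection{Fixed and estimated weights}

In $\cG$, the spread inside a cluster estimates $I-R_i$. It is natural to use it to estimate the weights. This helps, but it does not reach the order $M^{1/8}$.

\begin{prop}\label{pw}
Let all clusters have size $M$, and let $T_n=\sum_iW_i\bar X_i$, where the matrices $W_i$ have sum $I$. Then $\liminf_n\sup_{P\in\cG}\E_P|T_n-\theta|^2/\rs(P)$ is
\begin{enumerate}[1)]
\item at least $(M+1)^2/(4M)$ if the $W_i$ are not random;
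\item at least $c\sqrt M$ if the $W_i$ are functions of the within-cluster differences $X_{lj}-X_{lj'}$ of all the clusters.
\end{enumerate}
\end{prop}

\begin{proof}
If the $R_i$ are drawn at random, the supremum is at least the average risk divided by $\E\rs$.

1) Let the $R_i$ be i.i.d., equal to $0$ or $I$ with equal probabilities. The average risk is $\frac{M+1}{2M}\sum_i|W_i|^2\ge\frac{M+1}{2M}\cdot\frac dn$, while $n\E\rs\to2d/(M+1)$.

2) We may assume that $M$ is large. In the notation of the previous proof, let the $U_i$ be i.i.d., equal to $I$ or $TI$ with equal probabilities. Let $\zeta_i$ be the value of $\zeta$ for cluster $i$. By Lemma~\ref{lcon}, $\E\zeta_i^2\le C$, and the probability of $U_i=TI$ given all the contrasts is at least $1/(2\zeta_i^2)$. Given the labels, the cluster means are independent of the contrasts. By the Cauchy--Schwarz and Jensen inequalities, the average risk is therefore at least
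\[
\frac TM\,\E\sum_i\frac{|W_i|^2}{2\zeta_i^2}\ge\frac TM\,\E\frac d{2\sum_i\zeta_i^2}\ge\frac{cT}{nM}.
\]
The limit of $n\E\rs$ is at most $2d/M$, and the result follows.
\end{proof}

\subsection{An M-estimator that attains the bounds}

Let
\[
S_i=\frac1{m_i-1}\sum_{j=1}^{m_i}(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)^T,
\]
with $S_i=0$ if $m_i=1$. Writing $A_+$ for the positive part of a symmetric matrix $A$, we put
\[
\hG_i=(I-S_i)_++m_i^{-1/2}I,\qquad t_i(y)=\big(m_i^{-1/2}+y^T\hG_i^{-1}y\big)^{1/2}.
\]
The objective function of cluster $i$ is
\[
\rho_i(y)=m_i^{-1/8}\log t_i(y)+t_i(y)+\tfrac12t_i(y)^2 .
\]
We denote its gradient by $\psi_i$ and its Hessian by $\dot\psi_i$, and we set
\[
\Psi(a)=\sum_{i=1}^n\psi_i(\bar X_i-a),\qquad\widehat D(a)=\sum_{i=1}^n\dot\psi_i(\bar X_i-a).
\]

\begin{defi}\label{dest}
Let $\tth$ be the coordinatewise median of the $N_n$ observations, and let $\Delta=\widehat D(\tth)^{-1}\Psi(\tth)$. We put $\hth=\tth+\Delta$ if $\widehat D(\tth)$ is invertible and $|\Delta|\le n^{-1/4}$, and $\hth=\tth$ otherwise.
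\end{defi}

This is a one-step estimator in the sense of \citet{Bi75}. The quadratic term of $\rho_i$ alone would give a mean with estimated weights. The logarithmic term favours clusters whose mean is more precise than $S_i$ can reveal. The linear term, a smoothed spatial median, supplies enough curvature to pay for the noise of the logarithmic one. Mode-like and median-like procedures were combined before for heteroskedastic samples, by \citet{PJL22}, \citet{DLLZ23} and \citet{CV24}.

\begin{theo}\label{tup}
Fix $d\ge1$ and $M\ge1$. For all $n$ large enough, all sizes $m_i\le M$ and all $P\in\cG$,
\[
\E_P|\hth-\theta|^2\le C\min\big\{M^{1/8}\,\rs(P),\ M^{\gamma_d}\,\rmat(P)\big\}.
\]
Hence both bounds of Theorem~\ref{tlow} are sharp up to constants depending only on $d$.
\end{theo}

\begin{proof}
Put
\[
D_i=\E\dot\psi_i(\bar X_i-\theta),\qquad B_i=\E\big[\psi_i(\bar X_i-\theta)\psi_i(\bar X_i-\theta)^T\big],
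\]
and let $D=\sum_iD_i$ and $B=\sum_iB_i$. Since $\psi_i$ is odd and $S_i$ is independent of $\bar X_i$, the vector $\Psi(\theta)$ is centred, with covariance matrix $B$. The main step is the following lemma.

\begin{lem}\label{lscore}
For every $m_i\ge1$ and every $0\preceq R_i\preceq I$,
\[
B_i\preceq CD_i,\qquad D_i\succeq\frac{c\,m_i^{-1/8}}{\tr V_i}I,\qquad D_i\succeq c\,m_i^{-\gamma_d}V_i^{-1},\qquad D_i\succeq\frac12I .
\]
\end{lem}

We write $Y_n=O_*(a_n)$ if, for every $p\ge1$, the $L^p$ norm of $Y_n/a_n$ is bounded by a constant depending only on $d$, $M$ and $p$.

\begin{lem}\label{lexp}
In the model $\cE$, $\tth-\theta=O_*(n^{-1/2})$. In the model $\cG$,
\[
\hth-\theta=D^{-1}\Psi(\theta)+O_*(n^{-1}).
\]
\end{lem}

These lemmas give, uniformly over the sizes and over $\cG$,
\[
\E|\hth-\theta|^2=\tr(D^{-1}BD^{-1})+O(n^{-3/2})\le C\tr(D^{-1})+O(n^{-3/2}).
\]
Summing the second and third inequalities of Lemma~\ref{lscore} over $i$, we obtain $\tr(D^{-1})\le CM^{1/8}\rs$ and $\tr(D^{-1})\le CM^{\gamma_d}\rmat$. The remainder is negligible by \eqref{eor}.
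\end{proof}

Table~\ref{tab} collects the minimax results. In $\cG$, the price against scalar weights has the same order in all dimensions. Against matrix weights, it grows with the dimension until $d=3$.

\begin{table}[ht]
\centering
\caption{Price of the unknown correlations as $n\to\infty$. The sign $\asymp$ hides constants that depend only on $d$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
Model & Scalar weights & Matrix weights\\ \hline\hline
$\cE$, any $d$ & $(M+1)^2/(4M)$ & $(M+1)^2/(4M)$\\ \hline
$\cG$, $d=1$ & $\asymp M^{1/8}$ & $\asymp M^{1/8}$\\ \hline
$\cG$, $d=2$ & $\asymp M^{1/8}$ & $\asymp M^{3/8}$\\ \hline
$\cG$, $d\ge3$ & $\asymp M^{1/8}$ & $\asymp M^{1/2}$\\ \hline
\end{tabular}
\end{table}

\section{Breakdown point}

The replacement breakdown point \citep{DH83} is the smallest fraction of the $N_n$ observations whose replacement can move an estimator arbitrarily far. For a translation equivariant estimator, it is at most $\lfloor(N_n+1)/2\rfloor/N_n$ \citep{LR91}. The optimally weighted estimators of \citet{EBG14} have breakdown points as low as $21\%$. No such loss is needed to attain the bounds of Table~\ref{tab}. We use the familiar fact that a bounded correction preserves the breakdown point of an initial estimator.

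Let $\theta_n^\circ=n^{-1}\sum_i\bar X_i$ if this average lies within $n^{-1/4}$ of $\tth$, and let $\theta_n^\circ=\tth$ otherwise.

\begin{theo}\label{tbp}
The estimators $\hth$ and $\theta_n^\circ$ are translation equivariant, and their breakdown point is $\lfloor(N_n+1)/2\rfloor/N_n$ at every sample. Moreover, $\theta_n^\circ$ attains the limit in Theorem~\ref{tE}.
\end{theo}

\begin{proof}
Equivariance follows from the definitions. On every sample, both estimators lie within $n^{-1/4}$ of $\tth$, so they have its breakdown point. If fewer than $N_n/2$ observations are replaced, each coordinate of $\tth$ stays in the range of the original data. Replacing $\lfloor(N_n+1)/2\rfloor$ observations can send it to infinity.

In $\cE$, both $\tth-\theta$ and $n^{-1}\sum_i\bar X_i-\theta$ are $O_*(n^{-1/2})$, by Lemma~\ref{lexp} and the Marcinkiewicz--Zygmund inequality. The probability that they differ by more than $n^{-1/4}$ thus decreases faster than every power of $n$. Consequently $\theta_n^\circ=n^{-1}\sum_i\bar X_i+O_*(n^{-1})$, and the two risks differ by $O(n^{-3/2})$. This is negligible by \eqref{eor}.
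\end{proof}

\begin{rmk}
Theorem~\ref{tbp} concerns the breakdown point only. The functions $\psi_i$ are unbounded, and we make no claim about the gross-error sensitivity.
\end{rmk}

\appendix
\section{Proof of the auxiliary results}

\subsection{Proof of Lemma~\ref{lvt}}
We use the van Trees inequality \citep{GL95}, one coordinate at a time, in the following form. Take $n$ i.i.d.\ observations from a family as in the lemma, and give $\theta$ the density $\prod_l\delta^{-1}\cos^2(\pi\theta_l/(2\delta))$ on $[-\delta,\delta]^d$. Then every estimator satisfies
\[
\E(T_{n,l}-\theta_l)^2\ge\Big(n\sup_{\theta\in[-\delta,\delta]^d}J_{ll}(\theta)+\frac{\pi^2}{\delta^2}\Big)^{-1}.
\]
Let all sizes equal $M$, and suppose that the risk of $T_n$ is at most $L$ times the oracle risk throughout $\cP$. Averaging over the labels shows that its risk under the mixture is at most $L\,\E r_n$ for each $\theta$ near $0$. For small $\delta$, this gives
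\[
L\cdot n\E r_n\ge\sum_{l=1}^d\Big(\sup_{[-\delta,\delta]^d}J_{ll}+\frac{\pi^2}{n\delta^2}\Big)^{-1}.
\]
Let $n\to\infty$ and then $\delta\to0$. \qed

\subsection{Proof of Lemma~\ref{lcon}}
The eigenvalues of $R=(U-I)/k$ lie in $[0,k^{-1/2}]$. Put
\[
H=(I-R)^{-1}-I,\qquad Q=k^{-1/2}\sum_{j=1}^k(e_je_j^T-I).
\]
Then
\[
\log\frac{q_U}q=-\frac k2\big(\log\det(I-R)+\tr H\big)-\frac{\sqrt k}2\tr(HQ).
\]
For $0\le r\le1/2$, we have $0\le\log(1-r)+r/(1-r)\le2r^2$ and $r/(1-r)\le2r$. Hence $|\log(q_U/q)|\le d+\sqrt d\,|Q|$.

For $U=U_u$, we have $H=h(I-uu^T)$, where $h\le2/\sqrt k$ does not depend on $u$. So $\log q_{U_u}$ depends on $u$ only through the term $\frac12h\sqrt k\,u^TQu$, and
\[
|\log q_{U_u}-\log q_{U_{u'}}|\le2|Q|\,|u-u'| .
\]
It follows that
\[
|u\,q_{U_u}-u'q_{U_{u'}}|\le(1+2|Q|)\exp\big(d+\sqrt d\,|Q|\big)\,q\,|u-u'| .
\]
All the pointwise inequalities therefore hold with $\zeta=\exp\{(d+2)(1+|Q|)\}$.

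Under $q$, each entry of $Q$ is a normalized sum of $k$ i.i.d.\ centred variables that have exponential moments near $0$. Its moment generating function at any fixed point thus has a finite limit as $k\to\infty$. Since
\[
\exp(s|Q|)\le\sum_{l,l'}\big(\exp(sdQ_{ll'})+\exp(-sdQ_{ll'})\big)\qquad(s>0),
\]
the integral $\int\zeta^3q$ is bounded for large $k$. \qed

\subsection{Proof of Lemma~\ref{lgrad}}
Put $g(s)=\exp\{-(1-1/T)s^2/2\}$. Since $U_u^{-1}=T^{-1}I+(1-1/T)uu^T$ and $\det U_u=T^{d-1}$, we have $\varphi_{U_u}(y)=\sqrt T\varphi_{TI}(y)g(u^Ty)$. Therefore
\begin{equation}\label{egrad}
\nabla_yb=\sqrt T\varphi_{TI}(y)\Big\{-\frac yT\,\E\big[g(u^Ty)q_{U_u}\big]+\E\big[g'(u^Ty)\,u\,q_{U_u}\big]\Big\}.
\end{equation}
For $|y|\le1$, the lemma follows from $|g|\le1$, $|g'|\le1$ and $q_{U_u}\le\zeta q$.

Let $|y|>1$. For all $s>0$ we have $\p(|u^Ty|\le s)\le Cs/|y|$. This is immediate for $d=1$. For $d\ge2$, it holds because a coordinate of $u$ has a bounded density on $[-1/2,1/2]$. Consequently
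\[
\E\exp\{-(u^Ty)^2/4\}=\int_0^\infty\frac s2\exp(-s^2/4)\,\p(|u^Ty|\le s)\,ds\le\frac C{|y|}.
\]
As $T\ge4$, both $g(s)$ and $|sg'(s)|$ are at most $C\exp(-s^2/4)$. The first term in the braces of \eqref{egrad} thus has norm at most $C\zeta q/T$.

For the second term, let $u'=u-2(u^Ty)y/|y|^2$. This reflection preserves the law of $u$ and changes the sign of $u^Ty$. Since $g'$ is odd,
\[
\E\big[g'(u^Ty)\,u\,q_{U_u}\big]=\tfrac12\,\E\big[g'(u^Ty)\big(u\,q_{U_u}-u'q_{U_{u'}}\big)\big].
\]
We have $|u-u'|=2|u^Ty|/|y|$. By Lemma~\ref{lcon}, the norm of this term is at most
\[
\frac{\zeta q}{|y|}\,\E\big|u^Ty\;g'(u^Ty)\big|\le\frac{C\zeta q}{|y|^2},
\]
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lscore}}
We drop the index $i$ and put $\eta=m^{-1/2}$, $\alpha=\eta^{1/4}=m^{-1/8}$ and $\Gamma=V+\eta I$.

\smallskip\noindent\emph{Step 1: comparison of $\hG$ with $\Gamma$.}
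Let $\xi=1+|\hG-\Gamma|/\eta$. If $m=1$, then $\xi=1$. Let $m\ge2$. The map $A\mapsto A_+$ is the projection on a convex cone containing $V$, and $\E S=I-R$. Hence
\[
|\hG-\Gamma|\le|I-S-V|\le|S-\E S|+\sqrt d/m .
\]
Each entry of $S$ has variance at most $2/(m-1)$. In all cases we get $\E\xi^2\le C$, and Jensen's inequality gives $\E\xi^{-3}\ge c$. Both $\Gamma$ and $\hG$ dominate $\eta I$, so
\begin{equation}\label{exi}
\xi^{-1}\Gamma\preceq\hG\preceq\xi\Gamma .
\end{equation}

Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $\Omega=\hG^{-1/2}V\hG^{-1/2}$. By \eqref{eV}, $V\succeq\eta^2I$, so $V\preceq\Gamma\preceq2V/\eta$. Let $v$ be the largest eigenvalue of $V$, and put
\[
s^2=\max_{x\ne0}\frac{x^TVx}{x^T\Gamma x}=\frac v{v+\eta}\le1 .
\]
From \eqref{exi} we obtain
\begin{equation}\label{esig}
\sigma_d^2\ge\frac\eta{2\xi},\qquad\frac{s^2}\xi\le\sigma_1^2\le\xi s^2\le\xi .
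\end{equation}

\smallskip\noindent\emph{Step 2: conditional moments.}
We have $\psi(y)=\hG^{-1/2}\psi_0(\hG^{-1/2}y)$, where
\[
\psi_0(z)=\omega(t)z,\qquad t^2=\eta+|z|^2,\qquad\omega(t)=\frac\alpha{t^2}+\frac1t+1 .
\]
Given $S$, the vector $z=\hG^{-1/2}(\bar X-\theta)$ has the law $N_d(0,\Omega)$. In an eigenbasis of $\Omega$, write $z_l=\sigma_lG_l$ with $G\sim N_d(0,I)$. Let $\E_S$ denote expectation given $S$, and put $D_0=\E_S\dot\psi_0(z)$. Then
\begin{equation}\label{eDB}
D_i=\E\big[\hG^{-1/2}D_0\hG^{-1/2}\big],\qquad B_i\preceq\E\big[\E_S|\psi_0(z)|^2\;\hG^{-1}\big].
\end{equation}
By Stein's identity, $D_0=\E_S[\psi_0(z)z^T]\,\Omega^{-1}$. By symmetry this matrix is diagonal in the eigenbasis, with entries
\begin{equation}\label{eD0}
(D_0)_{ll}=\E_S\big[G_l^2\,\omega(t)\big].
\end{equation}
In particular $D_0\succeq I$. Since $\hG\preceq2I$, this proves $D_i\succeq I/2$.

On the event $|G|\le1$, \eqref{esig} gives $t^2\le\eta+\sigma_1^2\le3\xi\sigma_1^2$. Restricting \eqref{eD0} to this event yields
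\begin{equation}\label{eD1}
D_0\succeq\frac c\xi\Big(\frac\alpha{\sigma_1^2}+\frac1{\sigma_1}\Big)I .
\end{equation}
For the second moment, we note that
\[
\E_S\,t^{-2}\le\frac1{\sqrt{2\pi}}\int_\R\frac{dx}{\eta+\sigma_1^2x^2}\le\frac C{\sigma_1\sqrt\eta}.
\]
Since $|z|\le t$ and $\alpha^2=\sqrt\eta$, we get
\begin{equation}\label{eB1}
\E_S|\psi_0(z)|^2\le3\big(\alpha^2\,\E_S\,t^{-2}+1+d\sigma_1^2\big)\le C\Big(\frac1{\sigma_1}+\xi\Big).
\end{equation}

\smallskip\noindent\emph{Step 3: the first two inequalities.}
Insert \eqref{eD1} and \eqref{eB1} in \eqref{eDB}, and use \eqref{exi}, \eqref{esig} and the moment bounds on $\xi$. This gives
\[
D_i\succeq c\,\E\xi^{-3}\Big(\frac\alpha{s^2}+\frac1s\Big)\Gamma^{-1}\succeq c\Big(\frac\alpha{s^2}+\frac1s\Big)\Gamma^{-1},\qquad
B_i\preceq\frac{C\,\E\xi^2}s\,\Gamma^{-1}\preceq\frac Cs\,\Gamma^{-1}.
\]
Hence $B_i\preceq CD_i$. Moreover $\Gamma^{-1}\succeq I/(v+\eta)$, so
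\[
D_i\succeq\frac{c\alpha}vI\succeq\frac{c\alpha}{\tr V}I .
\]

\smallskip\noindent\emph{Step 4: the third inequality.}
Since $\hG^{-1/2}\Omega^{-1}\hG^{-1/2}=V^{-1}$ and $\E\xi^{-2}\ge c$, it suffices by \eqref{eDB} to prove that
\begin{equation}\label{egoal}
D_0\succeq c\,\xi^{-2}\eta^{2\gamma_d}\,\Omega^{-1}.
\end{equation}
For $d=1$, this follows from \eqref{eD1}. For $d\ge3$, it follows from $D_0\succeq I\succeq\eta(2\xi)^{-1}\Omega^{-1}$.

Let $d=2$. The event $\{|G_1|\le\sigma_2/\sigma_1,\ 1\le|G_2|\le2\}$ has conditional probability at least $c\sigma_2/\sigma_1$. On it, $t^2\le\eta+5\sigma_2^2\le7\xi\sigma_2^2$. By \eqref{eD0}, $(D_0)_{22}\ge c\alpha/(\xi\sigma_1\sigma_2)$. Together with \eqref{eD1}, this shows that
\[
(D_0)_{ll}\ge\frac{c\alpha}\xi\cdot\frac{\sigma_2}{\sigma_1}\cdot\frac1{\sigma_l^2},\qquad l=1,2 .
\]
By \eqref{esig}, $\sigma_2/\sigma_1\ge c\sqrt\eta/\xi$. As $\alpha\sqrt\eta=\eta^{3/4}$, we obtain \eqref{egoal}. \qed

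\subsection{Proof of Lemma~\ref{lexp}}
We may take $\theta=0$. Let $\Phi$ be the standard normal distribution function, and let $x>0$. If the $l$th coordinate of $\tth$ exceeds $x$, then so does the $l$th coordinate of at least $N_n/2$ observations. The number of such observations has mean $N_n\Phi(-x)$, and it is a sum of $n$ independent counts with values in $[0,m_i]$. As $\sum_im_i^2\le MN_n$ and $N_n\ge n$, the inequalities of Hoeffding and Markov bound the probability of this event by each of
\[
\exp\Big\{-\frac{2n}M\Big(\Phi(x)-\frac12\Big)^2\Big\}\qquad\text{and}\qquad2\Phi(-x).
\]
We use the first bound for $x\le1$, and the geometric mean of the two for $x>1$. The lower tail is treated in the same way. Integration gives $\tth=O_*(n^{-1/2})$.

Now consider the model $\cG$. We have $\psi_i(0)=0$ and $M^{-1/2}I\preceq\hG_i\preceq2I$. The first and second derivatives of $\psi_i$ are therefore bounded by a constant depending only on $d$ and $M$. The Marcinkiewicz--Zygmund inequality gives $\Psi(0)=O_*(n^{1/2})$ and $\widehat D(0)-D=O_*(n^{1/2})$. By Taylor's formula,
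\[
\widehat D(\tth)=D+O_*(n^{1/2}),\qquad\Psi(\tth)+\widehat D(\tth)\tth=\Psi(0)+O_*(1).
\]
Recall that $D\succeq nI/2$. On the event $F=\{|\widehat D(\tth)-D|\le n/4\}$ we have $\widehat D(\tth)\succeq nI/4$, and so
\[
\big(\tth+\Delta-D^{-1}\Psi(0)\big)\mathbf 1_F=O_*(n^{-1}),\qquad\Delta\mathbf 1_F=O_*(n^{-1/2}).
\]
On $F\cap\{|\Delta|\le n^{-1/4}\}$ we have $\hth=\tth+\Delta$. By Markov's inequality, the probability of the complement decreases faster than every power of $n$. There we use the bound $|\hth|\le|\tth|+1$, which always holds, and the Cauchy--Schwarz inequality. This proves the expansion. \qed

\end{document}
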